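# Randomness Testing beyond the Birthday Rule: the Exponent 3/5 for Markov Sources on Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing a fair bit sequence, cut into $s$-bit words, against the alternative that the words form a stationary ergodic first-order Markov chain of low entropy. Ryabko and Monarev suggested taking about $2^{s/2}$ words, so that some of them repeat. We show that no test detects all such sources at this length. For two-faced chains (every word is exactly uniform) with entropy at most $h$ per bit, where $0<h<1/5$ is fixed, order $2^{3s/5}$ words are necessary and sufficient. For $1/5\le h<1$ the required number is $2^{(1+h)s/2+o(s)}$. No bound on the mixing time is assumed. For chains that need not be two-faced, we find the limit of the minimax Type II error for samples of $2^{\gamma s}$ words, where $0<\gamma<1$ and $\gamma\ne3/5$.

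## 1. Introduction

Many tests for random number generators cut a bit sequence into words of length $s$ and treat these words as letters of an alphabet of size $S=2^s$. The book stack test and the order test are of this kind; see Ryabko and Pestunov, 2004; Ryabko and Monarev, 2005. The main hypothesis $H_0$ is that the letters are independent and uniform. In this paper the alternative is that they form a Markov chain whose entropy per letter is much less than $s$. This models a generator that outputs its whole state and receives little fresh randomness.

Ryabko and Monarev (2005) showed that $s$ should be large, because there are *two-faced* processes of low entropy whose short words are exactly uniform; see also Ryabko, 2015, 2024. They also noted that a test needs repeated words. This led them to an informal rule: the sample should contain about $s2^{s/2}$ bits, that is, about $\sqrt S$ letters. The rule gives the right order for i.i.d. sources at a fixed variation distance from the uniform one; see Paninski, 2008. We ask how long the sample must be when consecutive words may depend on each other.

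Our first result is that a source can counterfeit the repetitions. We describe a counter which is reseeded from time to time and has entropy $O(sS^{-1/5})$ per letter. After a random relabelling of the alphabet, no test can tell $o(S^{3/5})$ of its letters from random ones. A two-faced version exists for every fixed positive entropy per bit.

Our second result is that the exponent $3/5$ is exact. We describe a test which, for a sample length $n$ with $S^{3/5}\ll n\ll S$, detects every two-faced Markov source of entropy at most $(1-\varepsilon)\log(n^2/S)$. This entropy level is also optimal. Thus the entropy per bit that a test can guarantee jumps from $0$ to $1/5$ when $n$ passes $S^{3/5}$.

The closest earlier lower bound known to us is due to Gagie (2009). For first-order chains it says that $S^{1/2-\varepsilon}$ letters do not separate zero entropy from almost maximal entropy. It uses samples without repetitions, so it stops at the birthday length. Han and others (2018) showed that estimating the entropy of a reversible chain takes order $S^2/\log S$ letters, under conditions on the relaxation time. Identity tests from one trajectory were studied by Daskalakis, Dikkala and Gravin (2018), Cherapanamjeri and Bartlett (2019), and Wolfer and Kontorovich (2020). They consider other alternatives and samples at least linear in $S$. Skorski (2026) learns binary sources of finite memory and bounded bias without mixing assumptions.

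We use several known ideas. Matching collision statistics is a standard way to prove lower bounds for i.i.d. samples; see Raskhodnikova and others, 2009. Benjamini and Morris (2007) used collisions to check the mixing of a chain that can be restarted. Our upper bound uses the entropy method for random walks, in the form given by Benjamini and others (2015), and a theorem of Salisbury (1996) on intersections of Markov chains.

Section 2 describes the sources that pass every test. Section 3 describes the new test and the consequences for the block length. All proofs are in the Appendix.

## 2. Markov sources that pass every test

**2.1. Definitions.**

Let $A=\{0,1\}^s$, $S=2^s$ and $\log=\log_2$. A *Markov source* is a stationary first-order chain $\xi_0,\xi_1,\ldots$ on $A$, with transition matrix $P$ and stationary law $\pi$. Its entropy per letter is
$$h_\infty=\sum_{v}\pi(v)H(P(v,\cdot)).$$
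We call the source *two-faced* if $\pi$ is uniform. For example, the order-$s$ processes of Ryabko and Monarev give such sources when they are cut into $s$-bit words.

A test sees $n$ letters and may be randomized. Its *advantage* on a source is its probability of rejecting $H_0$ for this source, minus its Type I error.

**2.2. The reseeded counter.**

Let $\theta\le1/2$ be a power of two and let $0<p\le1$. Take disjoint subsets of $A$: a *pool* $B$ of size $N=\theta^2S$ and a cyclically ordered set $C$ of size $M\ge N$. The chain moves as follows.

- From $C$ it jumps to a uniform letter of $B$ with probability $p\theta$. Otherwise it steps to the next letter of $C$.
- From $B$ it jumps to a uniform letter of $C$ with probability $p(1-\theta)$. Otherwise it jumps to a uniform letter of $B$.

The stationary law spreads mass $\theta$ uniformly on $B$ and mass $1-\theta$ uniformly on $C$.

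The idea is easiest to see for $p=1$ and $C=A\setminus B$. The pool produces about $(\theta n)^2/2N=n^2/2S$ pairs of equal letters, just as under $H_0$. A test could notice either three equal letters or a stretch of the counter that is passed twice. The expected numbers of these events are of orders $n^3/(\theta S^2)$ and $n^2\theta/S$. Both are small when $\theta\approx S^{-1/5}$ and $n\ll S^{3/5}$.

**Theorem 1.** *Let $n=cS^{3/5}\ge\sqrt S$, where $c\le1/8$, and let a test be given.*

*(i) There is an ergodic Markov source with $h_\infty\le3sS^{-1/5}$ on which the advantage is at most $11c^2$.*

*(ii) For each power of two $\theta\in[S^{-1/5},1/2]$ there is an ergodic two-faced source with $h_\infty\le4\theta s$ on which the advantage is at most $33c^3/\theta+3c^2$.*

For larger entropy a simpler construction is available. It is a version of the switching lemma for random permutations; see Bellare and Rogaway, 2006.

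**Claim 1.** *For each integer $D\ge1$ and each test there is an ergodic two-faced source on which the advantage is at most $n^2/(SD)+n/S$, and each row of whose matrix has entropy at most $\log D+(2s+2)/S$.*

*Proofs* are given in the Appendix.

**Comment 1.** Concatenate the words and delete a random number of initial bits, uniform on $\{0,\ldots,s-1\}$. This gives a stationary ergodic binary source of entropy $h_\infty/s$. The same bounds then hold for all tests on its first $(n-1)s$ bits, including tests based on data compression and tests with any other block length.

**Comment 2.** Some entropy is needed for the effect. If $h_\infty=0$, equal letters have equal successors. Under $H_0$, a large multiple of $\sqrt S$ letters very likely contains a repeated letter but no repeated two-letter word. So sources of zero entropy are detected at the birthday length.

## 3. A matching test and the choice of the block length

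**3.1. The test.**

Here and in the proof of Theorem 2 we assume that
$$s\to\infty,\qquad n/S^{3/5}\to\infty,\qquad n/S\to0.\tag{1}$$
Put
$$\ell=\lceil S^{1/5}\rceil,\quad b=2\lceil S^{0.47}\rceil,\quad m=\ell\big\lfloor\sqrt{S/s}/\ell\big\rfloor .$$
Dropping a few letters, we may assume that $b$ divides $n$. Put also
$$L=\frac nb,\quad K=\Big\lfloor\frac n{24m}\Big\rfloor,\quad \kappa=\frac{b^2}S,\quad r=\frac{m^2}S,\quad \rho=\frac{\ell m}S,\quad \eta=r+(K^3\rho r)^{-1/3}.$$
Then $r\sim1/s$ and $K\ge S^{0.1}$ for large $s$. Moreover, $K^3\rho r\asymp n^3/S^{9/5}\to\infty$, so $\eta\to0$.

The sample is used in two ways. First, it is divided into $L$ *blocks* of length $b$. Two blocks, possibly the same one, are *neighbours* if they share a letter.

Second, we cut out $3K$ *runs* of length $2m$. Choose $t_0$ uniformly from $\{0,\ldots,n/2-1\}$ and $U_i,U_i'$ uniformly from $\{1,\ldots,m\}$, all independently. For $i=1,\ldots,3K$ put $t_i'=t_{i-1}+U_i$. The $i$-th run starts at time $t_i'+U_i'$, and $t_i$ is the time of its last letter. The first $K$ runs form the $x$-group, the next $K$ the $y$-group, and the last $K$ the $z$-group.

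For a run $x=x_0\ldots x_{2m-1}$, let $\bar X$ be the set of its letters and let $X=\{x_0,\ldots,x_{m-1}\}$. The same notation is used for $y$ and $z$. For $0\le j<J=m/\ell$, let $W_j$ be the set of letters that first occur in $x$ during the *window* $[j\ell,(j+1)\ell)$. We write $\langle f\rangle$ for the average of $f(x,y,z)$ over all choices of one run from each group.

The hypothesis $H_0$ is accepted if and only if the following five conditions hold.

- **(C1)** Each block has at most $2\kappa L$ neighbours. Any two blocks, possibly equal, have at least $\kappa^2L/50$ common neighbours.
- **(C2)** $\langle|X|\rangle\ge(1-\eta)m$.
- **(C3)** $\langle\mathbf 1[X\cap Y\ne\emptyset]\rangle\ge(1-\eta)r$, $\ \langle|X\cap Y|\rangle\le(1+\eta)r$, and $\langle\mathbf 1[|\bar X\cap\bar Y|\ge2]\rangle\le9r^2$.
- **(C4)** $\langle\mathbf 1[\text{some }W_j\text{ meets both }Y\text{ and }Z]\rangle\le(1+\eta)\rho r$.
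- **(C5)** No two-letter word occurs both in a run of the $x$-group and in a run of the $y$-group.

Informally, (C1) forces most runs to be independent, so the sample itself replaces a mixing assumption. Conditions (C2)–(C4) force the repetitions to be spread evenly in time. Then (C5) detects predictable transitions.

**Theorem 2.** *Under (1), the Type I error of the test goes to 0, and the following statements hold uniformly over the sources.*

*(i) For every Markov source, $\Pr\{H_0\text{ is accepted}\}\le h_\infty/\log(n^2/S)+o(1)$.*

*(ii) For fixed $\varepsilon>0$, the Type II error goes to 0 on two-faced sources with $h_\infty\le(1-\varepsilon)\log(n^2/S)$.*

*Proof* is given in the Appendix.

**3.2. The choice of the block length.**

**Corollary 1.** *Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and $h\in(0,1)$. Let $n^*$ be the least $n$ for which some test has Type I error at most $\alpha$ and Type II error at most $\beta$ on all ergodic two-faced sources with $h_\infty\le hs$. Then, as $s\to\infty$,*
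$$n^*\asymp2^{3s/5}\quad\text{if } h<1/5,\qquad\qquad n^*=2^{(1+h)s/2+o(s)}\quad\text{if } h\ge1/5 .$$

So, for these alternatives with $h<1/5$, the length of $s2^{s/2}$ bits must be replaced by $s2^{3s/5}$ bits. The next statement shows that the first term in Theorem 2(i) cannot be removed.

**Corollary 2.** *Fix $\alpha,h,\gamma\in(0,1)$ and let $n=\lceil S^\gamma\rceil$. Consider tests of level $\alpha$ against all ergodic Markov sources with $h_\infty\le hs$. As $s\to\infty$, the minimax Type II error tends to*
$$1-\alpha\quad\text{if }\gamma<3/5,\qquad\qquad(1-\alpha)\min\Big\{1,\frac h{2\gamma-1}\Big\}\quad\text{if }\gamma>3/5 .$$

**Comment 3.** These results concern first-order chains on words. We make no claim about the smaller class of binary chains of memory $s$. The parameters of the test were chosen for the asymptotic proof and are not tuned for practice.

## 4. Appendix

### 4.1. The lower bounds

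**Lemma 1.** *Let $\sqrt S\le n\le N/2$ and $\Delta=n^3/(p\theta S^2)$. Apply a uniform random permutation of $A$ to $n$ letters of the stationary reseeded counter. The resulting law is within variation distance $33\Delta+n^2p\theta/M$ of the uniform law.*

*Proof.* The *pattern* of a sample is the partition of the times into classes of equal letters. Both laws are invariant under permutations of $A$, so it suffices to compare the laws of their patterns.

The set $O=\{t:\xi_t\in B\}$ can be generated as follows. Cut between consecutive times independently with probability $p$, and put each resulting interval into $O$ independently with probability $\theta$. Given $O$, the letters at the times in $O$ are i.i.d. uniform on $B$. The maximal intervals outside $O$ trace arcs of $C$ with independent uniform starting points.

If there are $a\ge1$ arcs, some two overlap with probability at most $(a-1)n/M$. Also $E(a-1)^+\le np\theta$. Hence, at a cost of $n^2p\theta/M$, we may make all times outside $O$ singletons of the pattern. Let $P_1$ be the resulting law of the pattern, and let $P_0$ be its law under $H_0$.

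Let the pattern $\sigma$ consist of singletons and $k$ pairs, and let $T$ be the set of the $2k$ paired times. Put $\psi(u)=u^2/(2N)+u^3/(3N^2)$. Since $\ln(1-u)\ge-u-u^2$ on $[0,1/2]$,
$$P_1(\sigma)=E\Big[\mathbf 1[T\subset O]\,N^{-k}\prod_{i<|O|-k}(1-i/N)\Big]\ge N^{-k}E\big[\mathbf 1[T\subset O]\,e^{-\psi(|O|)}\big].$$
Let $V$ be the union of the intervals that meet $T$. Given the cuts, the event $T\subset O$ has probability at least $\theta^{2k}$, and conditioning on it replaces $O$ by $O\cup V$. Since $\theta^2/N=1/S$, Jensen's inequality gives
$$P_1(\sigma)\ge S^{-k}\exp\big(-E\psi(|O|+|V|)\big).$$

The length of the interval containing a given time is dominated by a sum of two geometric variables, each of $L^3$-norm at most $2/p$. So the $L^3$-norm of $|V|$ is at most $8k/p$. The indicator of $O$ is a Markov chain with $\Pr\{t+i\in O\mid t\in O\}\le\theta+(1-p)^i$. Summing over pairs and triples of times gives
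$$E|O|^2\le(\theta n+1/p)^2,\qquad E|O|^3\le6(\theta n+1/p)^3 .$$
Put $u=(8k+1)/(p\theta n)$. The $L^2$- and $L^3$-norms of $|O|+|V|$ are at most $\theta n(1+u)$ and $2\theta n(1+u)$, respectively. For $u\le1$ this gives
$$E\psi(|O|+|V|)\le\frac{n^2}{2S}(1+3u)+22\Delta .$$
On the other hand,
$$P_0(\sigma)=S^{-k}\prod_{i<n-k}(1-i/S)\le S^{-k}\exp\Big(-\frac{n^2-(2k+1)n}{2S}\Big).$$
Since $2k+1\le nu$, we obtain
$$1-P_1(\sigma)/P_0(\sigma)\le2n^2u/S+22\Delta .$$
For $u>1$ this inequality is trivial, because $n^2\ge S$.

Under $H_0$ the expected number of pairs of equal letters is at most $n^2/(2S)$. So these patterns contribute at most $10\Delta+22\Delta$ to $\sum_\sigma(P_0(\sigma)-P_1(\sigma))^+$. The remaining patterns contain three equal letters and have $P_0$-probability at most $n^3/(6S^2)\le\Delta$. The lemma is proved.

To make a two-faced source ergodic we use *smoothing*: at each step, with probability $1/S$, the next letter is drawn uniformly from $A$. This keeps $\pi$ uniform and makes all transition probabilities positive. It adds at most $(2s+2)/S$ to the entropy of each row, and it changes the law of the sample by at most $n/S$ in variation distance.

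*Proof of Theorem 1.* The assumptions imply $s\ge30$. The next letter of the counter is determined by the current one unless one of the two lies in $B$. Hence its entropy is at most $H(\theta,1-\theta)+2\theta s\le3\theta s$.

For (i), take $p=1$, $\theta=2^{-\lceil s/5\rceil}$ and $C=A\setminus B$. Then $n\le N/2$, and the bound of Lemma 1 is at most $66c^3+2c^2\le11c^2$.

For (ii), divide $A$ into $1/\theta$ equal parts. On each part put a counter with $M=\theta(1-\theta)S$ and $p=S^{-1/5}$. Its stationary law is uniform on that part, so the uniform law on $A$ is stationary. The bound of Lemma 1 is at most $33c^3/\theta+2c^2$. Smoothing adds $n/S\le c^2$ and keeps the entropy below $4\theta s$.

In both cases we have bounded the advantage averaged over all relabellings of $A$. So the bound holds for at least one relabelling. The theorem is proved.

*Proof of Claim 1.* Take independent uniform permutations $\sigma_1,\ldots,\sigma_D$ of $A$. Let $\xi_0$ be uniform and put $\xi_{t+1}=\sigma_{i_t}(\xi_t)$, where the $i_t$ are i.i.d. uniform on $\{1,\ldots,D\}$. For fixed permutations this source is two-faced, and its rows have entropy at most $\log D$.

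Call two times $t\ne t'$ a *conflict* if $i_t=i_{t'}$ and either $\xi_t=\xi_{t'}$ or $\xi_{t+1}=\xi_{t'+1}$. Averaged over the permutations, each sequence of letters and indices without conflicts has probability at least $S^{-n}D^{-(n-1)}$. This is its probability when all letters and indices are independent and uniform. In the latter model a conflict occurs with probability at most $n^2/(SD)$. So the average advantage is at most $n^2/(SD)$. Smoothing and a choice of the permutations prove the claim.

### 4.2. The Type I error

We often use the following fact. Suppose that all runs are independent and identically distributed, that each group has $k$ runs, and that $f$ depends on $d\in\{2,3\}$ runs. Then
$$\operatorname{Var}\langle f\rangle\le Ef^2/k^d+d\zeta/k,\tag{2}$$
where $\zeta$ is the largest second moment of a conditional expectation of $f$ given all but one of its arguments. Indeed, two randomly chosen terms of the average share all their runs with probability $k^{-d}$. They share at least one run with probability at most $d/k$. If they share some but not all runs, their covariance is at most $\zeta$.

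Let $H_0$ be true. A block has fewer than $b/2$ different letters with probability at most $2^b(b/S)^{b/2}$. Fix two blocks with at least $b/2$ different letters each. Any other block is a neighbour of the first with probability at most $\kappa$. By considering its two halves, it is a neighbour of both with probability at least $(1-e^{-\kappa/4})^2\ge\kappa^2/25$. Since $\kappa^2L\ge S^{0.01}$, the Chernoff bound and the union bound give (C1) with probability $1-o(1)$.

Condition (C2) holds with probability $1-o(1)$ because $E(m-|X|)\le1$. Condition (C5) fails with probability at most $n^2/S^2$. Next,
$$r-O(rm/S)\le E|X\cap Y|\le r,\qquad E\binom{|X\cap Y|}2\le\frac{r^2}2,\qquad E\binom{|\bar X\cap\bar Y|}2\le8r^2 .$$
In particular, $\Pr\{X\cap Y\ne\emptyset\}\ge r-0.6r^2$ for large $s$. By (2), the three averages in (C3) have variance $O(1/K)=o(r^4)$. So (C3) holds with probability $1-o(1)$.

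Finally, let $f$ be the indicator in (C4). Then $Ef\le J\rho^2=\rho r$ and $E[f\mid x,y]\le\rho|X\cap Y|$, and similarly given $x,z$. Also $E[f\mid y,z]\le\rho(|Y\cap Z|+1)$. By (2),
$$\frac{\operatorname{Var}\langle f\rangle}{(\rho r)^2}=O\Big(\frac1{K^3\rho r}+\frac1{Kr^2}\Big)=o(\eta^2).$$
So (C4) also holds with probability $1-o(1)$.

### 4.3. Reduction to independent runs

Put $\lambda=S^{-1/200}$ and $K'=\lceil(1-40\lambda)K\rceil$. For a law $\nu$ on $A$, take three groups of $K'$ independent runs with transition matrix $P$ and initial law $\nu$. Let $\chi(\nu)$ be the probability that they can be completed, by adding arbitrary runs, to three groups of size $K$ satisfying (C2)–(C5).

**Lemma 2.** *For each Markov source there are a set $A^*\subset A$ and laws $\nu_v$, $v\in A^*$, such that*
$$(1-11\lambda)\sum_{v\in A^*}\pi(v)\nu_v\le\pi,\qquad\Pr\{H_0\text{ is accepted}\}\le\sum_{v\in A^*}\pi(v)\chi(\nu_v)+o(1).$$
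*The term $o(1)$ is uniform over the sources.*

*Proof.* Put $q=m^{-1}\sum_{i=1}^mP^i$ and $d(u,v)=\|q(u,\cdot)-q(v,\cdot)\|$, where $\|\cdot\|$ denotes variation distance. Call a block *calm* if any two of its letters are at $d$-distance at most $\lambda$.

*Most blocks are calm.* The laws
$$M_t=m^{-1}\sum_{i=1}^mP^{b+i-t}(\xi_t,\cdot),\qquad0\le t\le b,$$
form a martingale, and $\|M_t-q(\xi_t,\cdot)\|\le b/m=o(\lambda)$. Let $H_i$ be the entropy of $\xi_i$ given $\xi_0$, in nats. By stationarity, the mean Kullback–Leibler divergence of $P^i(\xi_b,\cdot)$ from $P^{b+i}(\xi_0,\cdot)$ is $H_{b+i}-H_i$ (compare Benjamini and others, 2015, Theorem 8). Convexity and Pinsker's inequality give
$$E\|M_b-M_0\|^2\le\frac1{2m}\sum_{i=1}^m(H_{b+i}-H_i)\le\frac{b\ln S}{2m}.$$
The first block is calm if $\max_t\|M_t-M_0\|\le\lambda/4$. By Doob's inequality and stationarity, each block therefore fails to be calm with probability at most $8b\ln S/(m\lambda^2)=o(\lambda)$.

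*Most letters are close.* Suppose that (C1) holds and that $L'$ blocks are not calm. The number of ordered pairs of blocks with no calm common neighbour is at most
$$L'(2\kappa L)^2\big/(\kappa^2L/50)=200L'L .$$
The letters of two calm blocks with a calm common neighbour are within distance $3\lambda$. Hence
$$E\big[\mathbf 1_{(C1)}\,\#\{(t,t'):d(\xi_t,\xi_{t'})>3\lambda\}\big]=o(\lambda n^2).\tag{3}$$

Put $\mathcal N_v=\{u:d(u,v)\le3\lambda\}$. Call the times $t_i,t_i'$ with $i\ge1$ *marked*. The $t_i$ are more than $m$ apart, and so are the $t_i'$. Therefore, given $t_0$, each time is marked with probability at most $2/m$.

Call a marked time $t$ *bad* if $\xi_t\notin\mathcal N_{\xi_{t_0}}$. All these times are chosen independently of the sample, so (3) shows that the expected number of bad times on the event (C1) is $o(\lambda K)$. Thus, up to probability $o(1)$, acceptance implies that at most $\lambda K$ times are bad.

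Now condition on $\xi_{t_0}=v$, and note that $\xi_{t_0}$ has law $\pi$. Define
$$A^*=\{v:q(v,\mathcal N_v)\ge1-5\lambda\}.$$

*The case $v\notin A^*$.* Here $q(u,A\setminus\mathcal N_v)>2\lambda$ for all $u\in\mathcal N_v$. Given the past up to $t_{i-1}$, at least one of $t_{i-1},t_i'$ is therefore bad with probability at least $2\lambda$. The number of bad times dominates a binomial variable with mean $6\lambda K\to\infty$. It is at most $\lambda K$ only with probability $o(1)$.

*The case $v\in A^*$.* We use a small-set argument in the manner of Jain and Jamison (1967), followed by splitting as in Nummelin (1978). Write $q_0=q(v,\cdot)$. For $u,u'\in\mathcal N_v$ and any letter $c$,
$$q(u,u')q(u',c)\ge q_0(u')\min\{q(u',c),q_0(c)\}-\big(q_0(u')-q(u,u')\big)^+q_0(c).$$
Summing over $u'\in\mathcal N_v$ gives
$$q^2(u,c)\ge\sum_{u'\in\mathcal N_v}q_0(u')\min\{q(u',c),q_0(c)\}-3\lambda q_0(c).$$
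The right side does not depend on $u$. Its sum over $c$ is at least $(1-5\lambda)(1-3\lambda)-3\lambda\ge1-11\lambda$. Its normalized positive part $\nu_v$ therefore satisfies
$$q^2(u,\cdot)\ge(1-11\lambda)\nu_v\qquad\text{for all }u\in\mathcal N_v.\tag{4}$$
Taking $u=v$ and using $\pi q^2=\pi$ proves the first inequality of the lemma.

Given the preceding runs, the $i$-th run has initial law $q^2(\xi_{t_{i-1}},\cdot)$. By (4), the runs can be generated as follows. Prepare three independent lists of i.i.d. runs with initial law $\nu_v$, one list for each group. Before the $i$-th run, toss a coin that fails with probability $11\lambda$. If it succeeds and $\xi_{t_{i-1}}\in\mathcal N_v$, take the next unused run from the appropriate list. Otherwise generate the run from the remaining part of its conditional law.

With probability $1-o(1)$, at most $39\lambda K$ coins fail. If, in addition, at most $\lambda K$ times are bad, then each group contains the first $K'$ runs of its list. So the conditional probability of acceptance with at most $\lambda K$ bad times is at most $\chi(\nu_v)+o(1)$. The lemma is proved.

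### 4.4. Independent runs

We need one published result.

**Salisbury's theorem** (Salisbury, 1996, in the form of Lyons, Peres and Schramm, 2003, Theorem 3.1). *Let $(x_i)$ and $(y_j)$ be independent Markov chains on a countable set, with fixed initial states. Let $\mathcal S$ be a set of quadruples, and let $\mathcal H$ be the event that $(i,x_i,j,y_j)\in\mathcal S$ for some $i,j$. If $\Pr(\mathcal H)>0$, there is a function $w\ge0$, vanishing outside $\mathcal S$, such that $T=\sum_{i,j}w(i,x_i,j,y_j)$ satisfies $0<ET^2<\infty$ and $\Pr(\mathcal H)\le64(ET)^2/ET^2$.*

A random initial state is covered by adding a dummy state before it.

Fix $\varepsilon\in(0,1)$ and define
$$G=\{v:H(P(v,\cdot))\ge(1-\varepsilon)\log(n^2/S)\}.$$

**Lemma 3.** *Suppose that, along a sequence of values of $s$, the matrices $P$ and laws $\nu$ are such that $\chi(\nu)$ is bounded away from zero. Then $E_\nu|X\cap G|=(1-o(1))m$ and $|G|=(1-o(1))S$.*

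*Proof.* Unless stated otherwise, $x,y,z$ are independent runs with initial law $\nu$, and averages are over groups of size $K'$.

Completing the groups changes the average of a $[0,1]$-valued function by $O(\lambda)=o(r^2)$. Such an average has variance $O(1/K)=o(r^4)$. Since $\chi(\nu)$ is bounded below, (C2) and (C3) imply
$$E|X|=(1-o(1))m,\quad\Pr\{X\cap Y\ne\emptyset\}=(1+o(1))r,\quad\Pr\{|\bar X\cap\bar Y|\ge2\}=O(r^2).\tag{5}$$
Also, the average of a nonnegative function before completion is at most $1+o(1)$ times its average after completion. This gives the following principle.

$(*)$ Let $f\ge0$ be dominated by $|X\cap Y|$, or by the indicator in (C4). If $\operatorname{Var}\langle f\rangle=o((Ef)^2)$, then $Ef\le(1+o(1))r$ or $Ef\le(1+o(1))\rho r$, respectively.

Put $\mu(v)=\Pr_\nu\{v\in X\}$ and $g_u(v)=\Pr_u\{v\in X\}$, where $\Pr_u$ refers to a run started at $u$. For $R\subset A$ put $\mu(R)=\sum_{v\in R}\mu(v)$ and
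$$\|g\|_R^2=\sum_{v\in R}g(v)^2,\qquad\Lambda(R)=\max_{u\in A}\|g_u\|_R^2 .$$
By the Markov property at the first entrance to $R$, each $g_u$ is bounded on $R$ by a convex combination of the $g_{u'}$ with $u'\in R$. So, for nonempty $R$, the maximum is attained in $R$.

We also have $\Pr\{u,v\in X\}\le\mu(u)g_u(v)+\mu(v)g_v(u)$. Let $0\le\omega\le1$ be a weight supported on $R$. Squaring and summing, as in Le Gall and Rosen (1991), we obtain
$$EI_\omega^2\le4\Lambda(R)\,EI_\omega,\qquad\text{where }I_\omega=\sum_{v\in X\cap Y}\omega(v).\tag{6}$$
This holds for every common initial law of $x$ and $y$.

**Step 1: letters from which runs separate.** Let $F$ be the set of letters $u$ such that two independent runs from $u$ satisfy $|X\cap Y|\ge2$ with probability at most $1/64$. Let $\tau_F\ge0$ be the hitting time of $F$, and put
$$F^+=\{v:\Pr\nolimits_v\{\tau_F<2\ell\}\ge1/2\}.$$
We show that
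$$\Lambda(F)\le2,\qquad\Lambda(F^+)\le32\ell.\tag{7}$$

Let $u\in F$ and $R\subset A$. For two runs from $u$, the mean of $|X\cap Y\cap R|$ is $a=\|g_u\|_R^2$. If $a\ge2$, then (6) and the Paley–Zygmund inequality give $1/64\ge a/(16\Lambda(R))$. Hence
$$\|g_u\|_R^2\le\max\{2,\Lambda(R)/4\}\qquad(u\in F).\tag{8}$$
Taking $R=F$ proves the first bound in (7).

Now let $R=F^+$ be nonempty, and let $v\in F^+$ attain $\Lambda=\Lambda(F^+)$. Put $\tau=\min\{\tau_F,2\ell\}$. Then $g_v\le g'+E_vg_{x_\tau}$, where $g'(c)$ is the probability of visiting $c$ before $\tau$. We have $\|g'\|_R^2\le2\ell$, and $x_\tau\in F$ with probability at least $1/2$. By (8),
$$\sqrt\Lambda\le\sqrt{2\ell}+\tfrac12\sqrt\Lambda+\tfrac12\max\{\sqrt2,\sqrt\Lambda/2\}.$$
This gives $\Lambda\le32\ell$.

**Step 2: repetitions occur in $F$.** Apply Salisbury's theorem to
$$\mathcal S=\{(i,v,j,v):i,j<m,\ v\notin F\},$$
so that $\mathcal H=\{X\cap Y\not\subset F\}$. We may assume $\Pr(\mathcal H)>0$. Obtain $T'$ from $T$ by keeping only the terms for which $\{x_i,\ldots,x_{i+m-1}\}$ and $\{y_j,\ldots,y_{j+m-1}\}$ share at least two letters.

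The Markov property gives $ET'\ge ET/64$, and clearly $T'\le T$. Therefore
$$\Pr\{|\bar X\cap\bar Y|\ge2\}\ge\Pr\{T'>0\}\ge\frac{(ET')^2}{ET^2}\ge\frac{\Pr(\mathcal H)}{64^3}.$$
By (5), $\Pr(\mathcal H)=O(r^2)$.

Put $I=|X\cap Y\cap F|$. We have shown that $\Pr\{I\ge1\}=(1+o(1))r$. By (6) and (7), $EI^2\le8EI$. By (5) and the Cauchy–Schwarz inequality, $E[I;I\ge2]=O(r\sqrt{EI})$. Since $r\to0$, it follows that
$$EI=(1+o(1))r,\qquad EI^2=O(r),\qquad E[I;I\ge2]=o(r).\tag{9}$$

**Step 3: almost every window meets $F$.** Put $V_j=W_j\cap F$, and let $\phi$ be the expected fraction of indices $j$ with $V_j=\emptyset$. We show that $\phi=o(1)$.

Define $w_j=\mu(V_j)/\rho$ and $\omega_j=\min\{1,2/w_j\}$, with $\omega_j=1$ if $w_j=0$. These depend only on $x$. Since $r=J\rho$, (9) gives $E\sum_jw_j=EI/\rho=(1+o(1))J$. Consider
$$f=\mathbf 1[|X\cap Y\cap F|\le1]\,\mathbf 1[|X\cap Z\cap F|\le1]\sum_j\omega_j\,|V_j\cap Y|\,|V_j\cap Z| .$$
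This function is dominated by the indicator in (C4).

Put $w_j'=\rho^{-1}E\big[|V_j\cap Y|\,\mathbf 1[I\le1]\mid x\big]\le w_j$. Then $Ef=\rho^2E\sum_j\omega_jw_j'^2$. We have
$$\omega_j(w_j^2-w_j'^2)\le4(w_j-w_j'),\qquad E\sum_j(w_j-w_j')=E[I;I\ge2]/\rho=o(J).$$
For every $w\ge0$,
$$w\min\{w,2\}\ge2w-1+\mathbf 1[w=0].\tag{10}$$
Since $\omega_jw_j^2=w_j\min\{w_j,2\}$, we conclude that
$$Ef\ge(1+\phi-o(1))\rho r.\tag{11}$$

Let us estimate the variance. First, $Ef^2\le Ef$. Second, $E[f\mid x,y]\le2\rho I$, whose second moment is $O(\rho^2r)$ by (9). The same holds given $x,z$.

For the third conditional expectation, define symmetric matrices on $\{u\in F:\mu(u)>0\}$ by
$$Q(u,v)=E\sum_j\omega_j\mathbf 1[u,v\in V_j],\qquad\Gamma(u,v)=\Pr\{u,v\in X\}.$$
The sets $V_j$ are disjoint, so
$$\sum_vQ(u,v)\mu(v)=\rho\,E\sum_j\omega_jw_j\mathbf 1[u\in V_j]\le2\rho\mu(u).$$
By the Schur test, the operator norm of $Q$ is at most $2\rho$. Since $E[f\mid y,z]\le\sum_{u\in Y,v\in Z}Q(u,v)$, its second moment is at most
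$$\operatorname{tr}(Q\Gamma Q\Gamma)\le4\rho^2\sum_{u,v}\Gamma(u,v)^2=4\rho^2EI^2=O(\rho^2r).$$

By (2) and (11),
$$\frac{\operatorname{Var}\langle f\rangle}{(Ef)^2}=O\Big(\frac1{K^3\rho r}+\frac1{Kr}\Big)=o(1).$$
Now $(*)$ and (11) give $\phi=o(1)$.

If $t$ lies in window $j\le J-2$ and $x_t\notin F^+$, then $V_{j+1}=\emptyset$ with conditional probability at least $1/2$. Summing over $t$ gives $\mu(A\setminus F^+)\le2\phi m+\ell=o(m)$. By (5),
$$\mu(F^+)=(1-o(1))m.\tag{12}$$

**Step 4: likely transitions are rarely used.** Put $D=(n^2/S)^{1-\varepsilon/2}$ and fix $\delta>0$. Let $\mathcal E$ consist of the pairs $e=(u,u')$ such that
$$u\in F^+,\qquad\mu(u)\ge\delta m/S,\qquad P(u,u')\ge1/D .$$
Say that $x$ *uses* $e$ if $u\in X$ and the first occurrence of $u$ is followed by $u'$. This has probability $\mu(e)=\mu(u)P(u,u')$. Write $\mu(\mathcal E)=\sum_{e\in\mathcal E}\mu(e)\le m$, and consider
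$$f=\sum_{e\in\mathcal E}\mathbf 1[x\text{ and }y\text{ both use }e]\big/\mu(e).$$
Then $Ef=\mu(\mathcal E)$, and the conditional expectations given $x$ or given $y$ are at most $m$.

The diagonal terms of $Ef^2$ sum to $|\mathcal E|\le SD$. The probability that $x$ uses $(u,u')$ and later uses $(v,v')$ is at most $\mu(u)P(u,u')g_{u'}(v)P(v,v')$. Hence the other terms sum to at most
$$4\sum_{(u,u')\in\mathcal E}\mu(u)P(u,u')\sum_{(v,v')\in\mathcal E}\frac{g_{u'}(v)^2P(v,v')}{\mu(v)}\le\frac{4S\Lambda(F^+)}\delta\le\frac{128\,\ell S}\delta .$$
By (1), $Ef^2=o(n^2)$. So (2) gives $\operatorname{Var}\langle f\rangle=o(m^2)$. Condition (C5) requires $\langle f\rangle=0$, and $\chi(\nu)$ is bounded below. Therefore $\mu(\mathcal E)=o(m)$.

If $u\notin G$, the transitions from $u$ of probability at least $1/D$ have total probability greater than $\varepsilon/2$. Otherwise the entropy of the row would be at least $(1-\varepsilon/2)\log D\ge(1-\varepsilon)\log(n^2/S)$. Thus
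$$\mu(F^+\setminus G)\le\delta m+2\mu(\mathcal E)/\varepsilon .$$
Since $\delta$ is arbitrary, (12) gives $\mu(F^+\cap G)=(1-o(1))m$. This proves the first assertion.

**Step 5: the set $G$ is large.** For $v\in F^+\cap G$ put $w(v)=\mu(v)S/m$ and $\omega(v)=\min\{1,2/w(v)\}$. Let $\omega=0$ elsewhere, and take $f=I_\omega\le|X\cap Y|$. By Step 4, $\sum w(v)=(1-o(1))S$. So (10) gives
$$2r\ge Ef=(m/S)^2\sum_{v\in F^+\cap G}w(v)\min\{w(v),2\}\ge\big(2-|G|/S-o(1)\big)r .$$
The conditional expectations of $f$ given $x$ or given $y$ are at most $2r$. By (6) and (7), $Ef^2=O(\ell r)$. Since $K^2r\asymp n^2/S$ and $\ell=o(n^2/S)$, (2) gives $\operatorname{Var}\langle f\rangle=o(r^2)$. Now $(*)$ yields $|G|\ge(1-o(1))S$. The lemma is proved.

### 4.5. Completion of the proofs

*Proof of Theorem 2.* The Type I error was treated in Section 4.2. Fix $\varepsilon\in(0,1)$ and put $A'=\{v\in A^*:\chi(\nu_v)\ge\varepsilon\}$. By Lemma 2,
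$$\Pr\{H_0\text{ is accepted}\}\le\pi(A')+\varepsilon+o(1).$$
For all large $s$, all sources and all $v\in A'$ we have
$$E_{\nu_v}|X\cap G|\ge(1-\varepsilon)m,\qquad|G|\ge(1-\varepsilon)S,$$
since a sequence of exceptions would contradict Lemma 3. By stationarity and the first inequality of Lemma 2,
$$m\pi(G)\ge E_\pi|X\cap G|\ge(1-11\lambda)(1-\varepsilon)m\,\pi(A').$$
Also $h_\infty\ge(1-\varepsilon)\pi(G)\log(n^2/S)$. Since $\varepsilon$ is arbitrary, (i) follows.

If the source is two-faced and $A'\ne\emptyset$, then $\pi(G)\ge1-\varepsilon$, and so $h_\infty\ge(1-\varepsilon)^2\log(n^2/S)$. Under the hypothesis of (ii), $A'$ is therefore empty for every sufficiently small $\varepsilon$ and all large $s$. The theorem is proved.

*Proof of Corollary 1.* A test with the stated errors has advantage at least $1-\alpha-\beta$ on every source in the class. Theorem 1(ii), with a fixed $\theta\le h/4$, gives $n^*\ge cS^{3/5}$ for some $c>0$. Claim 1, with $D=\lfloor S^h/2\rfloor$, gives $n^*\ge c'S^{(1+h)/2}$ for some $c'>0$.

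Let $h<1/5$. If $n^*/S^{3/5}$ were unbounded, we could choose $n<n^*$ satisfying (1) along a subsequence. This would contradict Theorem 2(ii). For $h\ge1/5$, apply Theorem 2(ii) with $n=\lceil S^\gamma\rceil$ for any $\gamma\in((1+h)/2,1)$. The corollary is proved.

*Proof of Corollary 2.* Rejecting at random with probability $\alpha$ gives Type II error $1-\alpha$. For $\gamma<3/5$, Theorem 1(i) gives the matching lower bound. (A sample shorter than $\sqrt S$ is a prefix of a longer one.)

Let $\gamma>3/5$. For the upper bound, use the test of Theorem 2 and, in addition, reject independently with probability $\alpha-o(1)$.

For the lower bound, fix a test of level $\alpha$ and a number $w$ with $0<w<\min\{1,h/(2\gamma-1)\}$. Take the source of Claim 1 with $D=\lceil sn^2/S\rceil$. It is accepted with probability at least $1-\alpha-o(1)$. Choose a letter $a$ and modify its row: with probability $w/((1-w)(S-1))$ the chain moves as before, and otherwise it stays at $a$.

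The new chain is ergodic. Its stationary law gives mass $1-w$ to $a$ and is uniform elsewhere. Its entropy is at most $w(2\gamma-1)s+o(s)\le hs$ for large $s$. Every sample avoiding $a$ has at least $w$ times its former probability, and the old source produces $a$ with probability at most $n/S$. So the new source is accepted with probability at least $w(1-\alpha)-o(1)$. Letting $w$ increase to its bound proves the corollary.
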